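\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem*{condone}{Condition (C1)}
\newtheorem*{condtwo}{Condition (C2)}
\newtheorem*{condB}{Condition (B)}

\title{Canonical regression decomposition via scalar responses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of He, M\"uller, Wang and Yang that expands the parameter function of a functional linear model in canonical components. The proof uses the map that sends a scalar variable in the span of the response process to its regression slope on the predictor process. The hypothesis of the theorem makes this map bounded, and the decomposition is the image under it of an orthonormal expansion of the response. The argument yields existence of the canonical variates, convergence in $L_2$ and a bound for the truncation error, all under a strictly weaker hypothesis. Examples clarify the role of the assumptions.
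\end{abstract}

\noindent\textit{Keywords:} canonical variates; functional linear model; orthogonal projection; parameter function; slope operator

\section{Introduction}

When each subject in a study contributes a pair of curves, the dependence of one curve on the other is often described by the functional linear model of Ramsay and Dalzell (1991). For centered processes $X$ on $T_1$ and $Y$ on $T_2$, it reads
\begin{equation}\label{model}
Y(t)=\int_{T_1}X(s)\beta_0(s,t)\,\mathrm ds+\varepsilon(t),\qquad t\in T_2,
\end{equation}
with $\varepsilon$ uncorrelated with $X$. For random vectors, the matrix of regression coefficients can be written in terms of the canonical correlations $\rho_k$ and weights $u_k,v_k$ of Hotelling (1936). The main theorem of He, M\"uller, Wang and Yang (2010, Theorem~3.3) is the functional version of this fact. Under a summability assumption, Condition (C2) below, the minimum-norm parameter function is
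\begin{equation}\label{hmwy}
\beta_0^*(s,t)=\sum_k\rho_k\,u_k(s)\,R_{YY}v_k(t),
\end{equation}
where $R_{YY}$ is the covariance operator of $Y$.

The original proof starts from two results of He, M\"uller and Wang (2003): a Hilbert--Schmidt extension of $R_{XX}^{-1/2}R_{XY}R_{YY}^{-1/2}$, from whose singular functions the weights are recovered, and a decomposition of both processes into canonical parts and uncorrelated remainders. It then expands the cross-covariance function, applies an unbounded inverse term by term, and estimates the resulting terms in Karhunen--Lo\`eve coordinates. The approach through correlation operators was recently carried over to several processes by Yamamoto and Terada (2026).

We argue instead with scalar responses. For a random variable $V$ in the closed span of $Y$, let $BV$ be the slope function in the regression of $V$ on $X$. By the Cauchy--Schwarz inequality, Condition (C2) makes $B$ bounded. If $V_k$ are the canonical variates of $Y$, then
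\[
B\,Y(t)=\beta_0^*(\cdot,t),\qquad BV_k=\rho_ku_k,\qquad BV=0\quad\text{for $V$ orthogonal to all }V_k.
\]
So (\ref{hmwy}) follows by expanding $Y(t)$ along the orthonormal system $\{V_k\}$ and applying $B$. No operator square roots are formed, neither result of He \textit{et al.}\ (2003) is needed, and only bounded operators are moved across sums. The expansion of the cross-covariance becomes a corollary.

Several of the ingredients have a long history. Treating canonical analysis as the geometry of two closed spaces of random variables goes back at least to Hannan (1961). Eubank and Hsing (2008) developed this view for stochastic processes by means of reproducing kernel Hilbert spaces; see also Huang and Renaut (2015). Prediction and regression are treated in that framework by Kupresanin \textit{et al.}\ (2010) and Hsing and Eubank (2015, Chapter~10). We borrow the geometric definition of the variates, though not the reproducing kernels, and claim no novelty for their construction or for the expansion of the best linear predictor. That expansion does not by itself imply (\ref{hmwy}), as Example~\ref{ex3} shows. The factorization of a projection through $B$ is of the type studied by Douglas (1966), which Klebanov, Sprungk and Sullivan (2021) and Mollenhauer, M\"ucke and Sullivan (2022) use for regression in Hilbert spaces. Our contribution is the observation that this one factorization, taken on the whole span of $Y$, supplies the variates, the weights $u_k$ and the convergence of (\ref{hmwy}) together.

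Section~\ref{sec2} sets up the model and the operator $B$. The decomposition and its consequences are stated in Section~\ref{sec3}, and Section~\ref{sec4} contains three examples concerning the hypotheses. The proofs, which use only elementary Hilbert space theory, follow in Section~\ref{sec5}.

\section{Functional linear regression and the slope operator}\label{sec2}

Let $T_1,T_2$ be compact intervals or rectangles with Lebesgue measure. Let $X,Y$ be centered, jointly measurable processes on them with $E\|X\|^2<\infty$ and $E\|Y\|^2<\infty$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for $L_2$ inner products and norms of functions, and $\|Z\|_\Omega=(EZ^2)^{1/2}$ for random variables. The covariance operators are $R_{XX}$ and $R_{YY}$, and $r_{XY}(s,t)=E[X(s)Y(t)]$.

Keeping only the positive eigenvalues $\lambda_{Xm}$ and $\lambda_{Yj}$ of the covariance operators, with orthonormal eigenfunctions $\theta_m$ and $\varphi_j$, we have the Karhunen--Lo\`eve expansions
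\begin{equation}\label{kl}
X(s)=\sum_m\xi_m\theta_m(s),\qquad Y(t)=\sum_j\zeta_j\varphi_j(t).
\end{equation}
The scores $\xi_m=\langle\theta_m,X\rangle$ are orthogonal with summable variances $\lambda_{Xm}$, and likewise for the $\zeta_j$. Sums may be finite or infinite. The series (\ref{kl}) converge in mean square for almost every $s$ and $t$. Hence $X(s)\in H_X$ and $Y(t)\in H_Y$ almost everywhere, where $H_X$ and $H_Y$ are the closed spans in $L_2(\Omega)$ of $\{\xi_m\}$ and $\{\zeta_j\}$. Let $P_X$ and $P_Y$ be the orthogonal projections onto these spaces.

He \textit{et al.}\ (2010) work with the following two conditions.

\begin{condone}
$\displaystyle\sum_{m,j}\frac{(E[\xi_m\zeta_j])^2}{\lambda_{Xm}^2}<\infty$.
\end{condone}

\begin{condtwo}
$\displaystyle M^2:=\sum_{m,j}\frac{(E[\xi_m\zeta_j])^2}{\lambda_{Xm}^2\lambda_{Yj}}<\infty$.
\end{condtwo}

Under (C1), their equations (9) and (10) define the parameter function of model (\ref{model}) as the orthogonal series
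\begin{equation}\label{beta}
\beta_0^*(s,t)=\sum_{m,j}\frac{E[\xi_m\zeta_j]}{\lambda_{Xm}}\,\theta_m(s)\varphi_j(t)\qquad\text{in }L_2(T_1\times T_2).
\end{equation}
The assumption we need lies between (C1) and (C2).

\begin{condB}
The formula
\[
BV=\sum_m\frac{E[\xi_mV]}{\lambda_{Xm}}\,\theta_m
\]
defines a bounded operator $B\colon H_Y\to\ker(R_{XX})^\perp$, called the \textit{slope operator}.
\end{condB}

In the opposite direction, define $A\colon\ker(R_{XX})^\perp\to H_X$ by $Au=\langle u,X\rangle$. This operator sends the orthonormal basis $\{\theta_m\}$ to the non-zero orthogonal variables $\xi_m$, whose squared norms are summable. It is therefore injective and compact, with dense range.

\begin{proposition}\label{slope}
Condition \textup{(C2)} implies \textup{(B)}, with $\|B\|\le M$. Condition \textup{(B)} implies \textup{(C1)} and the identities
\begin{align}
ABV&=P_XV\qquad\text{for all }V\in H_Y,\label{factor}\\
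B\,Y(t)&=\beta_0^*(\cdot,t)\qquad\text{for almost all }t\in T_2.\label{section}
\end{align}
\end{proposition}

Identity (\ref{factor}) says that $\langle BV,X\rangle$ is the best linear predictor of $V$, which explains the name of $B$.

\section{The canonical regression decomposition}\label{sec3}

Canonical variates are obtained by successive maximization of correlations.

\begin{definition}\label{def}
Given $U_1,\dots,U_{k-1}$ and $V_1,\dots,V_{k-1}$, let $F_k$ and $G_k$ be their orthogonal complements in $H_X$ and $H_Y$, respectively, and put
\[
\rho_k=\sup\{E[UV]: U\in F_k,\ V\in G_k,\ \|U\|_\Omega\le1,\ \|V\|_\Omega\le1\}.
\]
If $\rho_k=0$, the construction stops. Otherwise, the $k$th \textit{canonical variates} $(U_k,V_k)$ are any maximizing pair; they necessarily have unit variance. \textit{Weight functions} are elements $u_k\in\ker(R_{XX})^\perp$ and $v_k\in\ker(R_{YY})^\perp$ with $U_k=\langle u_k,X\rangle$ and $V_k=\langle v_k,Y\rangle$. The $k$th \textit{loading function} is $g_k(t)=E[V_kY(t)]$.
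\end{definition}

Sums over $k$ run over the positive $\rho_k$. Requiring weights to be orthogonal to the kernels does not affect the variates; this normalization is implicit in Lemma~6.1(a) of He \textit{et al.}\ (2010). Whenever $v_k$ exists, Fubini's theorem gives
\begin{equation}\label{load}
g_k=R_{YY}v_k.
\end{equation}
We work with $g_k$ because it is always defined, whereas $v_k$ can fail to exist even under (C2); see Example~\ref{ex1}.

He \textit{et al.}\ (2010) maximize only over variables of the form $\langle u,X\rangle$ and $\langle v,Y\rangle$. Components in their sense are also components in the sense of Definition~\ref{def}. Indeed, if $U_1,\dots,U_{k-1}$ lie in the range of $A$, then the projection $U\mapsto U-\sum_{j<k}E[UU_j]U_j$ onto $F_k$ maps this dense range into itself. The variables $\langle u,X\rangle$ that lie in $F_k$ are thus dense in $F_k$. The same holds for $G_k$, so the two suprema agree.

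By (\ref{load}), the following result therefore contains their Theorem~3.3.

\begin{thm}[Canonical regression decomposition]\label{main}
Assume Condition \textup{(C2)}, or only Condition \textup{(B)}. Then every positive supremum in Definition~\ref{def} is attained. For any choice of maximizers, each $U_k$ has a unique weight function $u_k$, and
\begin{equation}\label{expansion}
\beta_0^*(s,t)=\sum_k\rho_k\,u_k(s)\,g_k(t)\qquad\text{in }L_2(T_1\times T_2).
\end{equation}
If $\beta_K^*$ denotes the sum over $k\le K$, then
\begin{equation}\label{bound}
\|\beta_0^*-\beta_K^*\|^2\le\|B\|^2\sum_{k>K}\|g_k\|^2,\qquad\text{where}\quad\sum_k\|g_k\|^2\le E\|Y\|^2.
\end{equation}
\end{thm}

Parts (a) and (b) of the next result recover Theorems~3.4 and~3.2 of the same paper. Write $Y^*(t)=\langle\beta_0^*(\cdot,t),X\rangle$ and $Y_K^*(t)=\langle\beta_K^*(\cdot,t),X\rangle=\sum_{k\le K}\rho_kU_kg_k(t)$.

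\begin{corollary}\label{cor}
Assume Condition \textup{(B)}.
\begin{itemize}
\item[\textup{(a)}] For almost all $t$, $Y^*(t)=P_XY(t)=\sum_k\rho_kU_kg_k(t)$. Moreover,
\[
E\|Y^*-Y_K^*\|^2=\sum_{k>K}\rho_k^2\|g_k\|^2\to0,\qquad
E\|Y-Y_K^*\|^2=E\|Y\|^2-\sum_{k\le K}\rho_k^2\|g_k\|^2.
\]
\item[\textup{(b)}] $r_{XY}(s,t)=\sum_k\rho_k\,R_{XX}u_k(s)\,g_k(t)$ in $L_2(T_1\times T_2)$.
\item[\textup{(c)}] If \textup{(C2)} holds, then \textup{(\ref{expansion})} converges absolutely in norm:
\[
\sum_k\rho_k\|u_k\|\,\|g_k\|\le M\,(E\|Y\|^2)^{1/2}.
\]
\end{itemize}
\end{corollary}

The second inequality in (\ref{bound}) also appears in the original proof, where it serves to show that the squared norms of the terms of (\ref{hmwy}) are summable. Since these terms need not be orthogonal, convergence calls for a further estimate, such as (\ref{bound}) or part (c).

\section{Additional results}\label{sec4}

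The examples in this section are not used in the proofs. In all three, $T_1=T_2=[0,1]$ and $\phi_j(t)=\sqrt2\sin(j\pi t)$. The variables $\eta_j,\eta_j'$, $j\ge1$, are independent standard normal.

\begin{example}[Condition (C2) does not provide $v_k$]\label{ex1}
Let
\[
Y=\sum_j2^{-j}\eta_j\phi_j,\qquad Z=\sqrt3\sum_j2^{-j}\eta_j,\qquad X=Z\phi_1.
\]
Then $EZ^2=1$, $M=1$, $\rho_1=1$ and $U_1=V_1=\pm Z$. If $Z=\langle v,Y\rangle$, taking covariances with $\eta_j$ gives $\langle v,\phi_j\rangle=\sqrt3$ for every $j$, which is impossible for $v\in L_2$.
\end{example}

Thus the assertion $v_k\in L_2$ in Lemma~6.1(a) of He \textit{et al.}\ (2010) needs an extra hypothesis, and under (C2) alone the factor $R_{YY}v_k$ in (\ref{hmwy}) has to be read as $g_k$. If (C2) or (B) also holds with $X$ and $Y$ interchanged, then Theorem~\ref{main} applied to $(Y,X)$ provides all the $v_k$.

\begin{example}[Condition (B) is strictly weaker than (C2)]\label{ex2}
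Take $Y$ as above and
\[
X=\sum_m2^{-m}\bigl\{2^{-m}\eta_m+(1-4^{-m})^{1/2}\eta_m'\bigr\}\phi_m.
\]
Then $B\eta_j=\phi_j$, so $B$ is an isometry, while $M^2=\sum_j1=\infty$.
\end{example}

\begin{example}[Condition (C1) does not suffice]\label{ex3}
Put $a_n=4^{-n}$, $e_n=\phi_{2n-1}$ and $f_n=\phi_{2n}$. Let $(U_n^+,V_n^+)$, $(U_n^-,V_n^-)$, $n\ge1$, be independent bivariate normal pairs with standard marginals and correlations $\rho_n^\pm=a_n\pm a_n^2$. Set
\[
X=\sum_n\bigl\{a_n(U_n^++U_n^-)e_n+a_n^2(U_n^+-U_n^-)f_n\bigr\},
\]
and define $Y$ in the same way from the $V_n^\pm$. These are Karhunen--Lo\`eve expansions. The non-zero coefficients in (\ref{beta}) are $a_n,a_n,a_n,a_n^3$ for each $n$, so (C1) holds. The canonical variates are the pairs $(U_n^\pm,V_n^\pm)$ in order of decreasing correlation, and
\[
u_n^\pm=v_n^\pm=\tfrac12(a_n^{-1}e_n\pm a_n^{-2}f_n),\qquad g_n^\pm=a_ne_n\pm a_n^2f_n.
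\]
All weight functions exist, and the series in Corollary~\ref{cor}(a) and (b) converge geometrically. However, $\rho_n^+\|u_n^+\|\,\|g_n^+\|\ge1/2$ for all $n$, so (\ref{hmwy}) diverges in $L_2$.
\end{example}

\section{Proofs}\label{sec5}

\begin{proof}[Proof of Proposition~\ref{slope}]
The variables $\zeta_j/\lambda_{Yj}^{1/2}$ form an orthonormal basis of $H_Y$, so
\begin{equation}\label{M}
M^2=\sum_m\lambda_{Xm}^{-2}\|P_Y\xi_m\|_\Omega^2.
\end{equation}
Since $|E[\xi_mV]|\le\|P_Y\xi_m\|_\Omega\|V\|_\Omega$ for $V\in H_Y$, Condition (C2) gives $\|BV\|\le M\|V\|_\Omega$.

Now assume (B). The sum in (C1) is $\sum_j\|B\zeta_j\|^2\le\|B\|^2\sum_j\lambda_{Yj}<\infty$. Next,
\[
ABV=\sum_m\lambda_{Xm}^{-1}E[\xi_mV]\,\xi_m=P_XV,
\]
which is (\ref{factor}). Finally, the sums $\sum_{j\le J}(B\zeta_j)(s)\varphi_j(t)$ converge to $\beta_0^*$ in $L_2(T_1\times T_2)$ by (\ref{beta}). For almost every $t$, they also converge to $B\,Y(t)$ in $L_2(T_1)$, by (\ref{kl}) and the continuity of $B$. This proves (\ref{section}).
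\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
By Proposition~\ref{slope}, we may assume (B). Since $A$ is compact, so is the restriction $AB$ of $P_X$ to $H_Y$. The first step is the usual variational construction of singular vectors, which we include for completeness.

\smallskip
\textit{Step 1: the variates.} We show by induction that a maximizing pair exists when $\rho_k>0$, and that every such pair satisfies
\begin{equation}\label{svd}
P_XV_k=\rho_kU_k,\qquad P_YU_k=\rho_kV_k.
\end{equation}
Suppose this holds for all $j<k$. For $V\in G_k$ and $j<k$, we have $E[U_jP_XV]=E[U_jV]=\rho_jE[V_jV]=0$. Thus $P_XG_k\subset F_k$ and, symmetrically, $P_YF_k\subset G_k$. Hence $\rho_k$ is the norm of $P_X$ on $G_k$ and also the norm of $P_Y$ on $F_k$. A compact operator attains its norm at some unit vector $V$, and then $(P_XV/\rho_k,V)$ is a maximizing pair. For any maximizing pair,
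\[
\rho_k=E[U_kP_XV_k]\le\|P_XV_k\|_\Omega\le\rho_k.
\]
Equality in the Cauchy--Schwarz inequality gives the first relation in (\ref{svd}), and the second follows in the same way.

Either the construction stops with some $\rho_k=0$, or $\rho_k=\|P_XV_k\|_\Omega\to0$, because a compact operator maps orthonormal sequences to null sequences. If $W\in H_Y$ is orthogonal to all $V_k$, then $\|P_XW\|_\Omega\le\rho_k\|W\|_\Omega$ at every stage, and so $P_XW=0$.

\smallskip
\textit{Step 2: the expansion.} By (\ref{factor}), Step~1 says that $ABV_k=\rho_kU_k$ and $ABW=0$. As $A$ is injective, $u_k=BV_k/\rho_k$ is the unique weight function of $U_k$, and $BW=0$. For almost every $t$, expand $Y(t)\in H_Y$ along the orthonormal system $\{V_k\}$:
\begin{equation}\label{fourier}
Y(t)=\sum_kg_k(t)V_k+W_t,\qquad W_t\in H_Y\text{ orthogonal to all }V_k.
\end{equation}
Applying $B$ and using (\ref{section}), we obtain
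\[
\|\beta_0^*(\cdot,t)-\beta_K^*(\cdot,t)\|^2=\Bigl\|B\sum_{k>K}g_k(t)V_k\Bigr\|^2\le\|B\|^2\sum_{k>K}g_k(t)^2.
\]
By Bessel's inequality, $\sum_kg_k(t)^2\le E[Y(t)^2]$. Integrating both inequalities over $t$ gives (\ref{bound}), and (\ref{expansion}) follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
(a) By (\ref{factor}) and (\ref{section}), $Y^*(t)=AB\,Y(t)=P_XY(t)$. Applying $P_X$ to (\ref{fourier}) gives $Y^*(t)=\sum_k\rho_kg_k(t)U_k$. Since the $U_k$ are orthonormal in $H_X$, the partial sum $Y_K^*(t)$ is the projection of both $Y^*(t)$ and $Y(t)$ onto the span of $U_1,\dots,U_K$. The two error formulas follow from Pythagoras' theorem by integration over $t$. The tail sum tends to zero by (\ref{bound}), as $\rho_k\le1$.

(b) For almost all $(s,t)$, we have $r_{XY}(s,t)=E[X(s)P_XY(t)]=E[X(s)Y^*(t)]$ and $E[X(s)U_k]=R_{XX}u_k(s)$. The remainder after $K$ terms is therefore $E[X(s)\{Y^*(t)-Y_K^*(t)\}]$. Its squared norm is at most $E\|X\|^2\,E\|Y^*-Y_K^*\|^2$, which tends to zero.

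(c) By Bessel's inequality and (\ref{M}),
\[
\sum_k\rho_k^2\|u_k\|^2=\sum_k\|BV_k\|^2=\sum_m\lambda_{Xm}^{-2}\sum_k(E[\xi_mV_k])^2\le M^2.
\]
Combine this with $\sum_k\|g_k\|^2\le E\|Y\|^2$ by the Cauchy--Schwarz inequality.
\end{proof}

\end{document}
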